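\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\epsilon}
\newcommand{\fG}{\mathbf G}
\newcommand{\fg}{\mathbf g}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{A Berry--Esseen Theorem for the Expected Eigenvector Empirical Spectral Distribution of Wigner Matrices with Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kolmogorov distance between the semicircle law and the expected eigenvector empirical spectral distribution (VESD) of an $n\times n$ Wigner matrix. For i.i.d.\ entries with finite variance, we determine the order of this distance for every unit vector, up to an additive $O(n^{-1})$, in terms of truncated moments of an off-diagonal entry $X$. If $X$ is not real and $\E X^2\ne0$, the additive term is $O(n^{-1}\log n)$. The rate $O(n^{-1/2})$, obtained by Xia and Bai under a finite 10th moment, turns out to hold uniformly in the vector exactly under Ibragimov's conditions from the classical central limit theorem. A finite third moment is enough, and in that case we find the exact asymptotic constant. If $X$ is real or $\E X^2=0$, the uniform rate is $O(n^{-1})$ if and only if $\E|X|^4<\infty$ and $\E X|X|^2=0$. The upper bounds follow from a one-term Edgeworth expansion with an absolute constant.

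\medskip\noindent{\bf Keywords:} Wigner matrices, Eigenvectors, Semicircle law, Berry--Esseen bound, Edgeworth expansion
\end{abstract}

\section{Introduction and main result}

Let $W_n=n^{-1/2}(X_{ij})_{i,j=1}^n$, $n\ge3$, be a Hermitian random matrix satisfying the following assumption.
\begin{itemize}
\item[(A)] The variables $X_{ij}$, $i\le j$, are independent and centered, with finite variances. For all $i<j$ we have $\E|X_{ij}|^2=1$ and $\E X_{ij}^2=\sigma$, with one constant $\sigma\in\mathbb C$.
\end{itemize}
The real symmetric case is $\sigma=1$, and the standard complex case is $\sigma=0$. Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $W_n$, and let $x\in\mathbb C^n$ be a deterministic unit vector. The empirical spectral distribution (ESD) and the eigenvector empirical spectral distribution (VESD) are
\[
F^{W_n}(t)=\frac1n\sum_{i=1}^n\I(\lambda_i\le t),\qquad H^{W_n}(t)=\sum_{i=1}^n|u_i^*x|^2\,\I(\lambda_i\le t).
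\]
Both are approximated by the semicircle law $F$, with density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$. This paper is about the distance
\[
\Delta^H=\|\E H^{W_n}-F\|=\sup_t|\E H^{W_n}(t)-F(t)|.
\]

The VESD comes from Silverstein's proposal \cite{Sil} for testing whether a matrix of eigenvectors is close to Haar distributed. For Wigner matrices its fluctuations were studied in \cite{BP,BPZ}. Xia and Bai \cite{XB} proved that $\Delta^H=O(n^{-1/2})$ for i.i.d.\ entries with a finite 10th moment, and expected this rate to be optimal. When all moments are finite, the isotropic local law \cite{KY,BEKYY} gives the rate $n^{-1/2+\ep}$ for $H^{W_n}$ itself. For sample covariance matrices with a regular diagonal population and aspect ratio away from one, Xi, Yang and Yin \cite{XYY} obtained the rate $n^{-1+\ep}$ for the expected VESD under a 6th moment condition. For the expected ESD, Bai's rate $n^{-1/4}$ \cite{Bai} was eventually improved to $n^{-1}$ for real entries with $4+\ep$ moments \cite{GT,GNTT}.

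Third moments are known to affect the eigenvectors of Wigner matrices. The quadratic form $x^*Tx$ below appears, without truncation, in the shift of outliers found by Knowles and Yin \cite[Theorem 2.14]{KY}. Benigni and Lopatto \cite[Appendix B]{BL} use a nonzero third moment to bound the bias of an eigenvector projection from below. We show that this form and a truncated fourth moment govern $\Delta^H$. Define
\[
L_n=\max_{i<j}\E\Big[|X_{ij}|^2\min\Big(1,\frac{|X_{ij}|^2}n\Big)\Big],\qquad
d_n=\begin{cases}n^{-1},&\sigma\in\{0,1\},\\ n^{-1}\log n,&\text{otherwise.}\end{cases}
\]
Let $T$ be the Hermitian matrix with $T_{ii}=0$ and $T_{ij}=n^{-3/2}\E X_{ij}|X_{ij}|^2\I(|X_{ij}|\le\sqrt n)$ for $i\neq j$. Finally, put
\[
\Phi(t)=\int_{-\infty}^t(y^3-2y)\,dF(y)=\frac{(4-t^2)_+^{3/2}(2-3t^2)}{30\pi},\qquad\text{so that}\quad\|\Phi\|=\frac8{15\pi}.
\]

\begin{thm}\label{thm1}
There is an absolute constant $C$ such that, under (A), for every unit vector $x$,
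\[
\big\|\E H^{W_n}-F-(x^*Tx)\Phi\big\|\le C\Big(L_n+\frac1n\max_i\E X_{ii}^2+d_n\Big).
\]
\end{thm}

\begin{thm}\label{thm2}
Assume (A). Suppose that the $X_{ij}$, $i<j$, are copies of a variable $X$, that the $X_{ii}$ are identically distributed, and that neither law depends on $n$. Then there are $c,C>0$, depending only on the two laws, such that for all $n$ and all unit vectors $x$,
\[
c\,\big(L_n+|x^*Tx|+d_n\big)\le\Delta^H+d_n\le C\,\big(L_n+|x^*Tx|+d_n\big).
\]
\end{thm}

\begin{thm}\label{thm3}
Under the assumptions of Theorem \ref{thm2}, let $\Delta_*^H$ be the supremum of $\Delta^H$ over unit vectors.
\begin{itemize}
\item[(a)] $\Delta_*^H=O(n^{-1/2})$ if and only if, as $t\to\infty$,
\[
\E|X|^2\I(|X|>t)=O(t^{-1})\quad\text{and}\quad \E X|X|^2\I(|X|\le t)=O(1).
\]
\item[(b)] Suppose that $\E|X|^3<\infty$. Let $\mu=\E X|X|^2$, and let $\vartheta\in[0,\pi/2]$ be the angle between $\mu$ and the real axis. With $\sin0/0=1$,
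\[
\lim_{n\to\infty}\sqrt n\,\Delta_*^H=\frac8{15\pi}\,|\mu|\,\frac{\sin\vartheta}{\vartheta}.
\]
\item[(c)] Suppose that $\sigma\in\{0,1\}$. Then $\Delta_*^H=O(n^{-1})$ if and only if $\E|X|^4<\infty$ and $\E X|X|^2=0$.
\end{itemize}
\end{thm}

\begin{rem}
Part (b) replaces the 10th moment in \cite[Theorem 1]{XB} by the third, and by part (a) no moment of lower order suffices. For real $X$, the conditions in (a) are those of Ibragimov \cite{Ib} for the rate $n^{-1/2}$ in the central limit theorem. Theorem \ref{thm2} is the analogue of the two-sided bounds for sums in \cite{Hall}. Averaging Theorem \ref{thm1} over coordinate vectors also gives $\|\E F^{W_n}-F\|=O(n^{-1})$ when $\sigma\in\{0,1\}$ and the fourth moments are bounded.
\end{rem}

\begin{rem}
We do not know whether the logarithm in $d_n$ is needed when $\sigma\notin\{0,1\}$. Our results concern the expected VESD. The rates in probability and almost surely in \cite{XB} are not treated here.
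\end{rem}

Section \ref{examples} gives examples and Section \ref{strategy} explains the method. Theorem \ref{thm1} is proved in Section \ref{proof1}, and Theorems \ref{thm2} and \ref{thm3} in Section \ref{proof23}. Auxiliary estimates are proved in Section \ref{app1}, which does not depend on the results of Sections \ref{proof1} and \ref{proof23}. Section \ref{app2} lists the known inequalities we use, and Section \ref{trunc} contains the truncation.

{\em Notation.} We write $W=W_n$ and $w_{ij}=X_{ij}/\sqrt n$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector. The relation $A\lesssim B$ means $|A|\le CB$, and $\asymp$ is its two-sided version. Constants may depend on auxiliary exponents such as $\ep$ and $p$, and are otherwise absolute, except in Sections \ref{examples} and \ref{proof23}. The symbol $\E_k$ denotes integration over the $k$th row and column of $W$.

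\section{Examples}\label{examples}

Take real entries as in Theorem \ref{thm2}. Then $x^*Tx=n^{-3/2}(|\sum_ix_i|^2-1)\,\E X^3\I(|X|\le\sqrt n)$.

If $\E X^4<\infty$ and $\E X^3\ne0$, then $\Delta^H\asymp n^{-1/2}$ for $x=n^{-1/2}(1,\dots,1)'$, while $\Delta^H=O(n^{-1})$ whenever $\sum_ix_i=O(n^{1/4})$. So the rate of \cite{XB} is attained, but the rate of the expected VESD depends on the vector.

If $X$ is symmetric and $P(|X|>t)\asymp t^{-p}$ for large $t$, with $2<p<4$, then $\Delta^H\asymp n^{1-p/2}$ for every $x$ and all large $n$.

An error of order $n^{-1}$ cannot be avoided in general. Indeed $\E x^*W^2x=1+(\E X_{11}^2-1)/n$, and integrating $\min(t^2,4)$ against $F-\E H^{W_n}$ gives $\Delta^H\ge(1-\E X_{11}^2)/(8n)$.

\section{Proof Strategy}\label{strategy}

For $\ell\ge d_n$, let $\cW(n,\ell)$ be the class of matrices that satisfy (A) and
\begin{equation}\label{class}
\E\min(|w_{ij}|^2,|w_{ij}|^4)\le\ell/n\quad(i\ne j),\qquad \E w_{ii}^2\le\ell .
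\end{equation}
Theorem \ref{thm1} asserts an error $O(\ell)$ on this class. Since $\|T\|\le1$, we may assume that $\ell$ is smaller than a suitable absolute constant. By the Cauchy--Schwarz inequality,
\begin{equation}\label{third}
\E|w_{ij}|^3\I(|w_{ij}|\le1)\le\sqrt\ell/n\quad(i\ne j),\qquad\|T\|\le\sqrt\ell .
\end{equation}

For $z=u+iv$ with $v>0$, let $s=\int(t-z)^{-1}dF(t)$, so that $z+s=-1/s$. The Stieltjes transform of $\Phi$ is $z^2-1+(z^3-2z)s=-s^4$. Put
\[
G=(W-z)^{-1},\quad s_n=\frac1n\tr G,\quad s_n^H=x^*Gx,\quad\Lambda=s_n-s,\qquad
\rho=\Im s,\quad\beta=\frac\ell v,\quad M=\frac\rho\beta .
\]
The product $v\rho$ increases with $v$. For $v\le2$ and $|u|\le2+v$, the explicit formula for $s$ gives
\begin{equation}\label{sc}
c\le|s|<1,\qquad\rho\asymp|1-s^2|\asymp\big(\big||u|-2\big|+v\big)^{1/2}.
\end{equation}
We work in the domains
\[
\cD=\{|u|\le2+v,\ v\le2,\ v\rho\ge\ell\},\qquad\cD_0=\{|u|\le2,\ v_0(u)\le v\le1\},
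\]
where $v_0(u)$ solves $v\rho=3\ell$. By Harnack's inequality, the disc of radius $v/4$ around a point of $\cD_0$ lies in $\cD$. On $\cD$ we will often use
\[
(nv)^{-1}\le\beta\le\rho\le1,\qquad v\lesssim\rho^2,\qquad\ell\lesssim\beta\rho^2 .
\]

The following smoothing inequality uses a contour like that of G\"otze and Tikhomirov \cite{GT}.

\begin{lem}\label{smooth}
Let $\nu$ be a finite signed measure of total mass zero with $\nu+5\,dF\ge0$, and let $h$ be its Stieltjes transform. Then $\sup_t|\nu((-\infty,t])|\lesssim\ell$ if and only if, uniformly in $|u|\le2$,
\begin{equation}\label{crit}
v_0|h(u+iv_0)|+|h(u+i)|+\Big|\int_{v_0}^1\Re h(u+iv)\,dv\Big|\lesssim\ell .
\end{equation}
\end{lem}

\begin{proof}
Let $U(z)=\pi^{-1}\int\arg(z-t)\,d\nu(t)$. Then $U(z_2)-U(z_1)=-\pi^{-1}\Im\int_{z_1}^{z_2}h$, and necessity follows by integration by parts.

Conversely, \eqref{crit} shows that $U(u+iv_0(u))$ varies by $O(\ell)$ over $|u|\le2$. Since $\arctan y-y/(1+y^2)\lesssim y^2/(1+y^2)$,
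\[
\frac1\pi\arg(z-t)+\frac v\pi\Re\frac1{t-z}-\I(t>u)\lesssim v\,\Im\frac1{t-z},
\]
and the same holds with $\I(t\ge u)$. As $|\nu|\le\nu+10\,dF$, both $\nu((u,\infty))$ and $\nu([u,\infty))$ equal $U(z)+O(v|h|+v\rho)$. Taking $v=v_0$ gives $\nu([-2,u])\lesssim\ell$ for $|u|\le2$. Outside $[-2,2]$ the measure $\nu$ is nonnegative, with mass $-\nu([-2,2])\lesssim\ell$.
\end{proof}

We split the Stieltjes transform of the function in Theorem \ref{thm1} as
\begin{equation}\label{split}
\E s_n^H-s+s^4x^*Tx=h_1+\sum_k|x_k|^2(\E G_{kk}-\E s_n)+\E\Lambda,
\end{equation}
where $h_1=\E s_n^H-\sum_k|x_k|^2\E G_{kk}+s^4x^*Tx$.

\begin{prop}\label{main}
Let $W\in\cW(n,\ell)$, $z\in\cD_0$ and $\Omega=\ell v^{-0.99}+\beta M^{-1/2}+\beta/\log n$. Then
\begin{itemize}
\item[(a)] $h_1\lesssim\ell v^{-0.99}$;
\item[(b)] $\E G_{kk}-\E s_n\lesssim\Omega$ for all $k$;
\item[(c)] if all $|w_{ij}|\le1/16$, then $\E\Lambda=\I(\sigma=1)\dfrac{s^3s'}{n(1-s^2)}+O(\Omega)$.
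\end{itemize}
\end{prop}

Part (a) is the main step. The natural size of the errors is $\ell/v$, which is not integrable in $v$. Also, entries of $W$ of order one cannot be discarded, and they may raise $|G_{kk}|$ to $1/\rho$. We therefore prove two bounds and interpolate. The first gains a power of $\rho$, and so is good near the edges. It uses integration by parts in the manner of \cite{KKP,HKR}. The second gains $\sqrt v$ and loses a power of $\rho$. It changes the signs of two rows, one entry at a time, as in Lindeberg's method \cite{Ch}. That an index occurring an odd number of times yields a gain is known from \cite{SX,HHW}.

\section{Proof of Theorem \ref{thm1}}\label{proof1}

Let $I$ be a set of at most three indices. We write $k$ for $\{k\}$. Define
\begin{gather*}
R^I=(W_{I^cI^c}-z)^{-1},\qquad\Lambda_I=\tfrac1n\tr R^I-s,\qquad Z_I=W_{II^c}R^IW_{I^cI}-\tfrac1n\tr R^I-W_{II},\\
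K_I=v+W_{II^c}(\Im R^I)W_{I^cI},\qquad\Gamma_I=1+\|K_I^{-1}\|,\qquad y_I=x_I-W_{II^c}R^Ix_{I^c}.
\end{gather*}
Schur's formula gives
\begin{equation}\label{schur}
G_{II}=(s^{-1}-\Lambda_I-Z_I)^{-1},\quad(Gx)_I=G_{II}y_I,\quad\Im G_{II}=G_{II}^*K_IG_{II}=G_{II}K_IG_{II}^* .
\end{equation}
Hence
\begin{equation}\label{block}
\|G_{II}\|\le\Gamma_I,\qquad|G_{ij}|^2\le\Gamma_I\min(\Im G_{ii},\Im G_{jj})\quad(i,j\in I).
\end{equation}
Note that $\Gamma_I$ and $y_I$ do not depend on the block $W_{II}$. If $w_k$ is the $k$th column of $W$ without its diagonal entry, then
\begin{equation}\label{delta}
\delta_k:=\Lambda-\Lambda_k=\tfrac1nG_{kk}\big(1+w_k^*(R^k)^2w_k\big),\qquad v\,|1+w_k^*(R^k)^2w_k|\le K_k\lesssim\rho+|\Lambda_k|+|Z_k| .
\end{equation}
In particular $|\delta_k|\le1/(nv)$, and by iteration $|\Lambda-\Lambda_I|\le|I|/(nv)$. We also set
\[
\cB_k=\{|Z_k|>1/4\}\cup\{|\Lambda_k|>1/4\},\qquad r_k=\E_k(1+|G_{kk}|)\I(\cB_k).
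\]

We need two conventions for small losses. Call a random variable \emph{negligible} if its $L^p$ norm is $O(\beta^D)$ for all $p$ and $D$.
\begin{itemize}
\item $\xi\prec b$ means that, for each $\ep>0$, $|\xi|$ is at most $C\rho^{-\ep}b$ plus a negligible variable. This relation is preserved by averages and conditional expectations, and by products when the bounds are at most a power of $1/\beta$.
\item For deterministic quantities and $v\le1$, $A\preceq B$ means that $A\lesssim v^{-\ep}B$ for each $\ep>0$.
\end{itemize}

\subsection{A bound for $h_1$ near the edges}\label{edge}

Let $z\in\cD$ with $|u|\le2$ and $v\le1$. Put $g=Gx$, $\sigma_{kl}=n\E w_{kl}^2$ and $J=\sup_{\|x\|=1}\E\Im s_n^H$. Since $\|g\|^2=\Im s_n^H/v$, we have $\E\|g\|^2\le J/v$.

\medskip\noindent{\bf Step 1. One entry.}
Fix $k\ne l$, and let $I=\{k,l\}$ and $w=w_{kl}$. Write $G(t),g(t)$ for the values of $G,g$ when $(w_{kl},w_{lk})$ is replaced by $(t,\bar t)$. Boldface denotes restriction to $I$. With $V_t=te_ke_l^*+\bar te_le_k^*$, the resolvent identity gives
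\begin{equation}\label{res}
\fG(t)=(1+\fG V_{t-w})^{-1}\fG,\qquad\fg(t)=(1+\fG V_{t-w})^{-1}\fg=\fg-\fG(t)V_{t-w}\fg .
\end{equation}
Moreover $\|\fG(t)\|\le\Gamma_I$ for all $t$. Define
\[
f^\circ(t)=tg_l(t)+\tfrac1nG_{ll}(t)g_k(t)+\tfrac1n\sigma_{kl}G_{lk}(t)g_l(t),\qquad f_{kl}(t)=f^\circ(t)-s^2T_{kl}g_l(t).
\]
Let $\E_t$ integrate $t$ against the law of $w$. Since $\E_tf_{kl}$ is independent of $w$,
\begin{equation}\label{cond}
|\E f_{kl}(w)|\le\tfrac43\,\E\big[|\E_tf_{kl}|\,\I(|w|\le2/\sqrt n)\big].
\end{equation}
So assume that $|w|\le2/\sqrt n$. Then \eqref{res} and $\E w=0$ give the crude bound $n\E_tf_{kl}\lesssim v^{-2}\|\fg\|$.

Fix $\ep\le1/12$, and let $\Gamma_*=C_0v^{-\ep}/\rho$ with $C_0$ from Lemma \ref{gamma}. Then $\Gamma_*^2\lesssim\ell^{-5/6}\le n^{5/6}$. By that lemma and $v/M\lesssim\ell^{2/3}$, for every $D$,
\begin{equation}\label{exc}
P(\Gamma_I>\Gamma_*)+P(\Im s_n>2v^{-\ep}\rho)\lesssim\ell^D .
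\end{equation}
Put $a_j=(1+\Gamma_*\Im G_{jj})^{1/2}$ and $o=|G_{kl}|+|G_{lk}|$. We claim that on $\{\Gamma_I\le\Gamma_*\}$,
\begin{equation}\label{one}
n\E_tf_{kl}\lesssim\sqrt\ell\,\Big\{\big(|G_{kk}G_{ll}-s^2|+o^2\big)|g_l|+a_lo\,|g_k|\Big\}+\ell\,\Gamma_*a_ka_l\|\fg\| .
\end{equation}

To prove this, let $\omega=\sqrt{a_ka_l}\in[1,\sqrt2\Gamma_*]$, $N=\Gamma_*\|\fg\|$ and $\mathbf A=\operatorname{diag}(a_k^{1/2},a_l^{1/2})$. Then $|w|\le1/(8\omega)$ and $\mathbf AV_t\mathbf A=\omega V_t$. By \eqref{block}, $\|\mathbf A^{-1}\fG\mathbf A^{-1}\|\le2$. So \eqref{res} shows that, on the disc $|t|\le1/(8\omega)$, the derivatives of order $r\le3$ in $(\Re t,\Im t)$ of $\mathbf A^{-1}\fG(t)\mathbf A^{-1}$ and $\mathbf A^{-1}\fg(t)$ are $O(\omega^r)$ and $O(\omega^r\|\mathbf A^{-1}\fg\|)$. Since $\omega a_l^{1/2}\|\mathbf A^{-1}\fg\|\lesssim N$, the derivatives of order $r$ of
\[
\omega g_l(t),\qquad G_{ll}(t)g_k(t),\qquad G_{lk}(t)g_l(t)
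\]
are $O(\omega^rN)$ on this disc.

Expand the three terms of $f^\circ$ at $0$ to orders $2,1,1$, and call the sum $p(t)$. The linear part of $g_l(t)$ is $-tG_{lk}g_l-\bar tG_{ll}g_k$, with coefficients evaluated at $0$. Therefore $\E_tp=0$. The cubic part of $tg_l(t)$ is
\[
c(t)=t|t|^2G_{kk}G_{ll}g_l+t^3G_{lk}^2g_l+|t|^2(tG_{lk}+\bar tG_{kl})G_{ll}g_k ,
\]
again with coefficients evaluated at $0$. For all $t\in\mathbb C$ we have
\begin{equation}\label{tay}
f^\circ(t)-p(t)-c(t)\I(|t|\le1)\lesssim\omega^2N\big(\min(|t|^2,|t|^4)+|t|^2/n\big).
\end{equation}
Inside the disc this is Taylor's formula. Outside it, \eqref{res} gives $\|\fg(t)\|\lesssim|t|N$. As $\Gamma_*^2\lesssim n$, both $f^\circ$ and $p$ are then $O(|t|^2N)$, while $c(t)\lesssim|t|^3\omega N$. These bounds imply \eqref{tay} because $\omega|t|\ge1/8$.

The right side of \eqref{tay} has mean $O(\ell\omega^2N/n)$. Evaluating the coefficients of $c$ at $w$ instead of $0$ costs $O(|t|^3|w|\omega^2N)$. Replacing $T_{kl}\E_tg_l(t)$ by $T_{kl}g_l$ costs $O(|T_{kl}|N/\sqrt n)$. By \eqref{third}, both contribute $O(\ell\omega^2N/n)$. This proves \eqref{one}.

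\medskip\noindent{\bf Step 2. Summation.}
The identity $x^*(W-z)g=1$ gives
\begin{multline}\label{stein}
\E[1+(z+s_n)s_n^H]-s^2x^*T(\E G)x\\
=\sum_{k\ne l}\bar x_k\E f_{kl}(w_{kl})+\sum_k\bar x_k\E\big(w_{kk}+\tfrac1nG_{kk}\big)g_k-\frac1n\sum_{k\ne l}\bar x_k\sigma_{kl}\E G_{lk}g_l .
\end{multline}
For random $c_{kl}\ge0$, the Cauchy--Schwarz inequality yields
\begin{align*}
\frac1n\sum_{k,l}|x_k|\E c_{kl}|g_l|&\le\sqrt{J/v}\,\max_k\Big(\frac1n\sum_l\E c_{kl}^2\Big)^{1/2},\\
\frac1n\sum_{k,l}|x_k|\E c_{kl}|g_k|&\le\sqrt{J/v}\,\max_k\Big\|\frac1n\sum_lc_{kl}\Big\|_2 .
\end{align*}
We apply these to \eqref{cond} and \eqref{one}. All coefficients are bounded by a fixed power of $1/\ell$, so the events in \eqref{exc} contribute $O(\ell\sqrt{J/v})$. Off these events,
\[
\frac1n\sum_la_l^2\lesssim v^{-2\ep},\qquad o\le2a_k,\qquad|G_{kk}G_{ll}-s^2|\le a_l|G_{kk}-s|+|G_{ll}-s| .
\]
Also $n^{-1}\sum_lo^2\le4\beta\Im G_{kk}$. Lemma \ref{diag} gives $\E|G_{kk}-s|^2\preceq\beta$, $\E\Im G_{kk}\preceq\rho$ and $\E(\Im G_{kk})^2\preceq\rho$. Hence, off these events and up to factors $Cv^{-C\ep}$, the three quantities
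\[
\frac1n\sum_l\E|G_{kk}G_{ll}-s^2|^2,\qquad\frac1n\sum_l\E o^4,\qquad\E\Big(\frac1n\sum_la_lo\Big)^2
\]
are at most $\beta$, and $n^{-1}\sum_l\E a_k^2a_l^2$ is at most $1$. As $\ep$ is arbitrary, the first sum in \eqref{stein} is $\preceq(\sqrt{\ell\beta}+\ell/\rho)\sqrt{J/v}\lesssim\beta\sqrt J$.

For the second sum, let a superscript $0$ mean that $w_{kk}$ is set to zero. Then $g_k-g_k^0=-w_{kk}G_{kk}g_k^0=-w_{kk}G_{kk}^0g_k$. Restricting to $|w_{kk}|\le2\sqrt\ell$ as in \eqref{cond}, we get
\begin{equation}\label{dterm}
|\E w_{kk}g_k|\le\E w_{kk}^2\cdot\E\Gamma_k|g_k^0|\lesssim\E w_{kk}^2\cdot\E\Gamma_k(1+\sqrt\ell\,\Gamma_k)|g_k| .
\end{equation}
Since $\Gamma_k\prec1/\rho$, the second sum is $\preceq(\ell/\rho)\sqrt{J/v}\lesssim\beta\sqrt J$.

The third sum vanishes if $\sigma=0$. If $\sigma=1$, adding the terms $k=l$, which have just been estimated, turns it into $n^{-1}\E\sum_l(G\bar x)_lg_l\lesssim J/(nv)$. For other $\sigma$ we use the Rademacher--Menshov decomposition. Each set $\{k:k<l\}$ or $\{k:k>l\}$ is a disjoint union of dyadic blocks, at most one of each length, and $\sigma_{kl}$ is constant on it. The blocks $B$ of a given length satisfy $\sum_B\E\|G\bar x_B\|^2\le J/v$. So the third sum is $O(d_nJ/v)$.

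Using $z+s_n=\Lambda-1/s$, we arrive at
\begin{equation}\label{self}
\E s_n^H-s=s\,\E\Lambda s_n^H-s^3x^*T(\E G)x+O_\preceq\big(\beta(\sqrt J+J)\big).
\end{equation}

\medskip\noindent{\bf Step 3. A bound for $J$.}
We show that
\begin{equation}\label{J}
J\preceq\rho+\beta\qquad\text{for all }|u|\le2,\ 0<v\le1 .
\end{equation}
Fix $u$, and let $J^*(v)=\sup_{v\le\eta\le1}J(u+i\eta)<\infty$. Since $|\partial_vs_n^H|\le\Im s_n^H/v$, we have $\E|s_n^H|\le1+J^*(v)\log(1/v)$. H\"older's inequality, Lemma \ref{local} and $|s_n^H|\le1/v$ then give $\E|\Lambda s_n^H|\preceq\beta(1+J^*(v))$. The norm of a matrix is at most twice its numerical radius, and $\|T\|\le\sqrt\ell$ is small. So \eqref{self} implies, for $z\in\cD$,
\begin{equation}\label{EG}
\|\E G-s\|\le C\sqrt\ell+C_\ep v^{-\ep}\beta(1+J^*(v)).
\end{equation}

Let $K$ be large, depending on $\ep$, and let $v_1\le1$ solve $v^{1+\ep}\rho=K\ell$. If there is no solution, then $K\ell\ge c$ and \eqref{J} follows from $J\le1/v$. On $[v_1,1]$, \eqref{EG} gives $J\le C\rho+C_\ep K^{-1}\rho(1+J^*(v_1))$. Taking the supremum gives $J^*(v_1)\lesssim1$, and so $J\lesssim\rho$ on $[v_1,1]$. For $v<v_1$, the monotonicity of $vJ$ gives $vJ\lesssim\ell v_1^{-\ep}\le\ell v^{-\ep}$. This proves \eqref{J}. By \eqref{EG}, we also have $\|\E G-s\|\preceq\sqrt\ell+\beta$ for $z\in\cD_0$.

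\medskip\noindent{\bf Step 4. Conclusion.}
Let $z\in\cD_0$, $v'=\max(v,\rho^{1/3})$ and $z'=u+iv'$. By Lemma \ref{var}, \eqref{J} and \eqref{sc},
\[
\E|s_n^H-\E s_n^H|\le\big(\operatorname{Var}s_n^H(z')\big)^{1/2}+2\int_v^{v'}J(u+i\eta)\frac{d\eta}\eta\preceq\frac{\sqrt\ell}\rho+\rho^{1/6}\lesssim\rho^{1/6}.
\]
H\"older's inequality, used as in Step 3, gives $\E\Lambda s_n^H=s\E\Lambda+O_\preceq(\beta\rho^{1/6})$. Also $x^*T(\E G-s)x\preceq\beta\rho$. Thus \eqref{self} becomes
\[
\E s_n^H=s+s^2\E\Lambda-s^4x^*Tx+O_\preceq(\beta\rho^{1/6}).
\]
Subtract the same formula for $x=e_k$, weighted by $|x_k|^2$ and summed over $k$. This gives
\begin{equation}\label{E1}
h_1\preceq\ell\rho^{1/6}v^{-1}.
\end{equation}

\subsection{A bound for $h_1$ in the bulk}

Let $z\in\cD_0$, $n'=n-|I|$ and $\theta=\sqrt{n/n'}$. The matrix $W'=\theta W_{I^cI^c}$ lies in $\cW(n',2\ell)$. Since $|\theta z-z|\lesssim v$ and $\theta\ge1$, we have $\|R^Ix_{I^c}\|\lesssim\|(W'-z)^{-1}x_{I^c}\|$. Hence \eqref{J} gives
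\[
\E\|y_I\|^2=\|x_I\|^2+\frac{|I|}n\E\|R^Ix_{I^c}\|^2\preceq\|x_I\|^2+\frac1{nv}.
\]
By Lemma \ref{gamma},
\begin{equation}\label{y}
\E\Gamma_I^8\|y_I\|\preceq\rho^{-8}\big(\|x_I\|+(nv)^{-1/2}\big).
\end{equation}
For $I=\{k,l\}$, let $\xi=\min(1,\|\Lambda_I+Z_I(0)\|)$, where $Z_I(0)$ is computed with $w_{kl}=0$. The off-diagonal entries of $Z_I(0)$ have second moment $\E\Im(s+\Lambda_I)/(nv)$. So Lemmas \ref{quad}(i) and \ref{local}, together with \eqref{schur}, give
\begin{equation}\label{xi}
\E\xi^2\preceq\beta,\qquad\|\fG(0)-s\|\lesssim\Gamma_I\xi .
\end{equation}
Changing the signs of some entries preserves $\cW(n,\ell)$. Therefore \eqref{y} and \eqref{xi} hold for all the intermediate matrices below.

Suppose that $f:\mathbb C\to\mathbb C$ and its derivatives up to order four are bounded by $K$. Let $f_3$ be its cubic Taylor term at $0$, and let $w$ be an off-diagonal entry. Both $|\E w\I(|w|\le1)|$ and $P(|w|>1)$ are at most $\ell/n$, so
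\begin{equation}\label{flip}
\tfrac12\E[f(w)-f(-w)]=\E f_3(w)\I(|w|\le1)+O(K\ell/n)=O(K\sqrt\ell/n).
\end{equation}

Let $S_k=1-2e_ke_k^*$. Replacing $W$ by $S_kWS_k$ turns $g_k$ into $-g_k+2x_kG_{kk}$. We make this replacement by changing the signs of the $w_{kl}$, $l\ne k$, one at a time. At each step we apply the first equality of \eqref{flip} to $g_k(t)=(\fG(t)y_I)_k$, with $K=C\Gamma_I^5\|y_I\|$. Since $\sum_l|x_l|\le\sqrt n$, we obtain
\begin{equation}\label{flip1}
\E g_k-x_k\E G_{kk}=-\sum_{l\ne k}\E_t\big[\I(|t|\le1)\,\E\Pi_l(x)\big]+O_\preceq\Big(\ell\rho^{-8}\big(|x_k|+(nv)^{-1/2}\big)\Big).
\end{equation}
Here $\Pi_l(x)=\big((G(0)V_t)^3G(0)x\big)_k$, and $G(0)$ is the resolvent of the $l$th intermediate matrix with its $(k,l)$ and $(l,k)$ entries set to zero.

Now fix $l$ and $t$, and conjugate this last matrix by $S_l$. Because $S_lV_tS_l=-V_t$, this turns $\Pi_l(x)$ into $-\Pi_l(x)+2x_l\Pi_l(e_l)$. Change the signs of the $w_{lj}$, $j\ne k,l$, one at a time. With $I=\{k,l,j\}$, \eqref{schur} expresses $\Pi_l(x)$ through $G_{II}$ and $y_I$. So the second bound of \eqref{flip} applies with $K=C|t|^3\Gamma_I^8\|y_I\|$, and
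\[
\E\Pi_l(x)-x_l\E\Pi_l(e_l)\preceq|t|^3\sqrt\ell\,\rho^{-8}\big(|x_k|+|x_l|+(nv)^{-1/2}\big).
\]
By \eqref{xi}, $\E\Pi_l(e_l)-s^4t|t|^2\preceq|t|^3\rho^{-4}\sqrt\beta$. Inserting both estimates in \eqref{flip1} and using \eqref{third}, we get
\[
\E g_k-x_k\E G_{kk}+s^4(Tx)_k\preceq\ell\rho^{-8}\big(|x_k|+(nv)^{-1/2}\big).
\]
Multiplying by $\bar x_k$ and summing gives
\begin{equation}\label{E2}
h_1\preceq\ell\rho^{-8}v^{-1/2}.
\end{equation}
The geometric mean of \eqref{E1} and \eqref{E2}, with weights $48/49$ and $1/49$, is $h_1\preceq\ell v^{-97/98}$. This proves Proposition \ref{main}(a).

\subsection{The diagonal entries}

Let $z\in\cD_0$, and put
\[
\mathcal E=(\ell\beta\rho)^{1/2}+(\beta\rho)^{3/2},\qquad\lambda=\beta+\sup_{|\zeta-z|\le v/4}\|\Lambda(\zeta)\|_2 .
\]
Note that $\ell\lesssim\mathcal E$. Off $\cB_k$, \eqref{schur} gives
\[
G_{kk}=s+s^2(\Lambda_k+Z_k)+s^3(Z_k^2+2\Lambda_kZ_k)+O(|\Lambda_k|^2+|Z_k|^3).
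\]
We use $\E_kZ_k=0$, Lemma \ref{diag}, and Lemma \ref{quad} with $R=R^k$, for which $\psi^2\prec\beta\rho$ and $\alpha\prec\ell$. With $q$ as in that lemma,
\[
\E G_{kk}=s+s^2\E\Lambda-s^2\E\delta_k+s^3\E q+O(\lambda^2+\E r_k)+O_\prec(\mathcal E).
\]

Next replace $G_{kk}$ by $s$ in \eqref{delta}. The error is $O(\beta(|\Lambda_k|+|Z_k|)(\rho+|\Lambda_k|+|Z_k|))$ off $\cB_k$ and $O(1+|\Lambda_k|+|Z_k|)$ on $\cB_k$, so its mean is $\prec\mathcal E$. Thus
\[
\E\delta_k=\frac sn\E t_k+O_\prec(\mathcal E),\qquad t_k=\frac1n\tr(R^k)^2=s'+\Lambda_k' .
\]
If $\sigma\in\{0,1\}$, then $q=(1+\sigma)t_k/n+O_\prec(\ell)$, and Cauchy's formula gives $\E|\Lambda_k'|/n\lesssim\lambda^2$. For other $\sigma$ we use $|q|+|t_k|/n\lesssim(\rho+|\Lambda_k|)/(nv)$ and $(nv)^{-1}\le\beta/\log n$. Finally,
\[
\mathcal E/\rho\lesssim\ell v^{-3/4}+\beta\rho M^{-1/2},
\]
so $\rho^{-\ep}\mathcal E\lesssim\rho\Omega$ for small $\ep$. In all cases we obtain
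\begin{equation}\label{Gkk}
\E G_{kk}=s+s^2\E\Lambda+\I(\sigma=1)\frac{s^3s'}n+O(\rho\Omega+\lambda^2+\E r_k).
\end{equation}

By Lemmas \ref{local} and \ref{diag}, $\lambda^2+\E r_k\prec\beta\rho/M+\ell/\rho$. So the error in \eqref{Gkk} is $O(\Omega)$, and subtracting the average over $k$ proves Proposition \ref{main}(b).

If all $|w_{ij}|\le1/16$, then Lemma \ref{FA} gives $\lambda^2\lesssim\rho\beta M^{-1/2}$, and Lemma \ref{diag} gives $\E r_k\prec\beta^2\rho+\ell\rho^{-1/2}$. The error in \eqref{Gkk} is now $O(\rho\Omega)$. Averaging over $k$ and dividing by $1-s^2$ proves Proposition \ref{main}(c).

\subsection{Completion of the proof}

By \eqref{sc}, $M\ge cv/v_0$ on $\cD_0$. Also $v_0\ge1/n$. Hence $\int_{v_0}^1\Omega\,dv\lesssim\ell$ and $v\Omega\lesssim\ell$, so every function that is $O(\Omega)$ satisfies \eqref{crit}.

The function $n^{-1}s^3s'/(1-s^2)$ satisfies \eqref{crit} as well. It is $O(1/(nv))$, because $s'=s^2/(1-s^2)$. It is also the derivative of $-(s^2+\log(1-s^2))/(2n)$, whose imaginary part is $O(1/n)$.

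Proposition \ref{main}(c) and Lemma \ref{smooth} therefore give $\|\E F^{W}-F\|\lesssim\ell$ when all $|w_{ij}|\le1/16$. By Section \ref{trunc}, this bound extends to all of $\cW(n,\ell)$. The necessity part of Lemma \ref{smooth} now shows that $\E\Lambda$ satisfies \eqref{crit}. By Proposition \ref{main}(a) and (b), so does the whole of \eqref{split}. Since $|x^*Tx|\le1$ and $|t^3-2t|\le4$ on $[-2,2]$, Lemma \ref{smooth} applies to $\nu=d(\E H^{W}-F-(x^*Tx)\Phi)$. This proves Theorem \ref{thm1}.\qed

\section{Proof of Theorem \ref{thm2} and Theorem \ref{thm3}}\label{proof23}

Take $\ell=L_n+\E X_{11}^2/n+d_n$, which tends to zero. We may assume that $n$ is large. Theorem \ref{thm1} gives the upper bound in Theorem \ref{thm2}, and also $|x^*Tx|\lesssim\Delta^H+\ell$. It remains to show that $L_n\lesssim\Delta^H+d_n$.

Set $z=i$. Then $s=i\rho$ with $\rho=(\sqrt5-1)/2$, and all resolvents have norm at most one. Lemmas \ref{local} and \ref{var} and Step 3 of Section \ref{edge} give
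\[
\|\E G-s\|\lesssim\sqrt\ell,\qquad\E\Lambda s_n^H=s\E\Lambda+O(\ell^{3/2}).
\]
Define
\[
\kappa=n\E\frac{|w_{12}|^4}{1+\rho^2|w_{12}|^2},\qquad\widetilde T_{kl}=\I(k\ne l)\,\E\frac{w_{kl}|w_{kl}|^2}{1+\rho^2|w_{kl}|^2},\qquad\gamma=n\E\min(|w_{12}|^2,|w_{12}|^3).
\]
Then $\kappa\asymp L_n$, and $\widetilde T$ is Hermitian with $\|\widetilde T\|\lesssim\gamma$.

We use the notation of Section \ref{edge}, and put $\mathbf M(t)=(s^{-1}+V_t)^{-1}$. From $\fG(t)-\mathbf M(t)=\fG(t)(\Lambda_I+Z_I(0))\mathbf M(t)$ we get $\|\fG(t)-\mathbf M(t)\|\lesssim\xi$ for all $t$. Consequently
\[
\fG(t)-\fG(0)-\mathbf M(t)+s=sV_t\mathbf M(t)-\fG(0)V_t\fG(t)=O(\xi\min(1,|t|)).
\]
Insert this in $tg_l(t)=tg_l(0)-(V_t\fG(t)V_t\fg(0))_k$, and note that
\[
V_t(\mathbf M(t)-s)V_t=\frac{s^3|t|^4-s^2|t|^2V_t}{1+\rho^2|t|^2}.
\]
By \eqref{res} and $\E w=0$, the $\E_t$-means of $\fg(t)$, $G_{ll}(t)g_k(t)$ and $G_{lk}(t)g_l(t)$ differ from their values at $0$ by $O(\|\fg(0)\|/n)$. Restricting to $|w|\le1$ as in \eqref{cond} gives $\|\fg(0)\|_2\lesssim\|\fg\|_2$. Since $\E\xi^2\lesssim\ell$, it follows that
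\[
\E f^\circ(w_{kl})=-\frac{s^3\kappa}n\E g_k+s^2\widetilde T_{kl}\E g_l+O\Big(\frac{\gamma\sqrt\ell+n^{-1}}n\|\fg\|_2\Big).
\]
Sum this as in \eqref{stein}. The last two sums there are now $O(d_n)$, by \eqref{dterm} and the argument following it. We find
\[
\E s_n^H-s=s^2\E\Lambda+s^5\kappa-s^4x^*\widetilde Tx+O(e_n),\qquad e_n=\gamma\sqrt\ell+\ell^{3/2}+d_n .
\]
Averaging over coordinate vectors gives $\E\Lambda=s^5\kappa/(1-s^2)+O(e_n)$. The number $s^4x^*\widetilde Tx$ is real, so
\[
\pi\Delta^H\ge\Im(\E s_n^H-s)=\frac{\rho^5\kappa}{1+\rho^2}+O(e_n).
\]
For every $K$, the Cauchy--Schwarz inequality gives $\gamma\le Kn^{-1/2}+(L_n\E|X|^2\I(|X|>K))^{1/2}$. Hence, for each $\delta>0$ and large $n$, we have $e_n\le\delta L_n+C_\delta d_n$. Choosing $\delta$ small proves Theorem \ref{thm2}.\qed

\medskip
For Theorem \ref{thm3}, let $\mu_n=\E X|X|^2\I(|X|\le\sqrt n)$. The matrix $n^{3/2}T$ has $\mu_n$ above the diagonal and $\bar\mu_n$ below it. A change of sign or a conjugation does not affect its norm, so suppose that $\vartheta_n=\arg\mu_n\in(0,\pi/2]$. The vectors $(q^k)_{k\le n}$ with $q^n=\bar\mu_n/\mu_n$ form an eigenbasis. The eigenvalues are
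\[
\frac{\mu_nq-\bar\mu_n}{1-q}=\Im\mu_n\cot\frac{\vartheta_n+\pi j}n-\Re\mu_n,\qquad0\le j<n .
\]
Therefore
\begin{equation}\label{Tnorm}
\sqrt n\,\|T\|=|\mu_n|\Big(\frac{\sin\vartheta_n}{\vartheta_n}+O(n^{-1})\Big),
\end{equation}
and this clearly holds for real $\mu_n$ too. Theorem \ref{thm2} gives $\Delta_*^H+d_n\asymp L_n+n^{-1/2}|\mu_n|+d_n$.

The formula $L_n=2n^{-1}\int_0^{\sqrt n}t\,\E|X|^2\I(|X|>t)\,dt$ shows that $L_n=O(n^{-1/2})$ is equivalent to the first condition in (a). Given that condition, boundedness of $\mu_n$ is equivalent to the second. This proves (a).

If $\E|X|^3<\infty$, then $\sqrt nL_n\to0$ by dominated convergence, and $\mu_n\to\mu$. So (b) follows from Theorem \ref{thm1} and \eqref{Tnorm}.

Finally, $nL_n$ increases to $\E|X|^4$, and $\mu_n-\mu=O(n^{-1/2})$ when this moment is finite. This proves (c).\qed

\section{Appendix I}\label{app1}

In the first two lemmas, $w$ is a vector of at most $n$ independent centered coordinates, with $\E|w_j|^2=1/n$ and $\E\min(|w_j|^2,|w_j|^4)\le\ell/n$. Put $\hat w_j=w_j\I(|w_j|\le1)-\E w_j\I(|w_j|\le1)$. Then
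\begin{equation}\label{hat}
\E|\hat w_j|^4\le16\ell/n,\qquad\E|w_j-\hat w_j|^2\le\ell/n .
\end{equation}

\begin{lem}\label{quad}
Let $R$ be deterministic, and let $w_0$ be a centered real variable with $\E w_0^2\le\ell$. Put $Z=w^*Rw-n^{-1}\tr R-w_0$ and
\[
\psi^2=\frac\ell n\tr RR^*,\qquad\alpha=\ell\Big(1+\psi^2+\frac1n\sum_j|R_{jj}|^2\Big),\qquad q=\sum_{i\ne j}\Big(\frac{R_{ij}R_{ji}}{n^2}+\E\bar w_i^2\,\E w_j^2\,R_{ij}^2\Big).
\]
Then
\begin{itemize}
\item[(i)] $\E\min(|Z|,|Z|^2)\lesssim\ell+\psi^2$;
\item[(ii)] $\E|Z|\I(|Z|>1/4)\lesssim\alpha+\psi^4$;
\item[(iii)] $|\E Z^2\I(|Z|\le1/4)-q|+\E|Z|^3\I(|Z|\le1/4)\lesssim\alpha+\psi\sqrt\alpha+\psi^3+\psi^4$;
\item[(iv)] if $|w_0|$ and all $|w_j|$ are at most $1/16$, then $P(|Z|>1/4)\lesssim\psi^4+\ell^2+\ell n^{-1}\sum_j|R_{jj}-s|^2$.
\end{itemize}
\end{lem}

\begin{proof}
Write $Z=Y+Y_1+Y_2$, where $Y=\sum_{i\ne j}\bar{\hat w}_iR_{ij}\hat w_j$ and $Y_2$ is the centered version of $\sum_jR_{jj}|w_j|^2\I(|w_j|>1)$. Two applications of Lemma \ref{burk}(a) give $\|Y\|_4\lesssim\psi$. Direct computation with \eqref{hat} gives $\E|Y_1|^2+\E|Y_2|\lesssim\alpha$. Also $\alpha\lesssim\ell+\psi^2$. Since $|Z|\le3\max(|Y|,|Y_1|,|Y_2|)$, we obtain (i), (ii) and the cubic bound in (iii).

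Let $m=\min(1,|Y_1+Y_2|)$, so that $\E m^2\lesssim\alpha$. Distinguishing whether $|Y|$ or $m$ exceeds $1/8$, we get
\[
Z^2\I(|Z|\le1/4)-Y^2\lesssim|Y|m+m^2+|Y|^4 .
\]
Moreover $q=\E(\sum_{i\ne j}\bar w_iR_{ij}w_j)^2=\E Y^2+O(\alpha+\psi\sqrt\alpha)$. This proves (iii).

In (iv) we have $\hat w=w$, and
\[
Z=Y+s\sum_j(|w_j|^2-\tfrac1n)+\sum_j(R_{jj}-s)(|w_j|^2-\tfrac1n)-w_0 .
\]
If $|Z|>1/4$, one of the first three terms exceeds $1/16$ in modulus. Use the fourth moment, Lemma \ref{conc}(a) and the variance, respectively.
\end{proof}

Lower bounds for quadratic forms were used to control resolvents in \cite{ESY}, and under few moments in \cite{Agg}. We need the following version.

\begin{lem}\label{small}
Let $B\ge0$ be a nonzero deterministic matrix and $b=n^{-1}\tr B$. Then
\[
P(w^*Bw\le b/32)\le C\exp\big(-cb/(\ell\|B\|)\big).
\]
\end{lem}

\begin{proof}
Let $\xi=w-w'$, where $w'$ is an independent copy of $w$. The square of the probability is at most $P(\|B^{1/2}\xi\|^2\le b/8)$. Let $\mathcal J=\{j:|\xi_j|^2\le32\ell\}$ and $\Sigma=\sum_{j\in\mathcal J}B_{jj}|\xi_j|^2$. From $\E\min(|\xi_j|^2,|\xi_j|^4)\le32\ell/n$ we get $\E|\xi_j|^2\I(j\notin\mathcal J)\le1/n$, so $\E\Sigma\ge b$. By Lemma \ref{conc}(b), $\Sigma\ge b/2$ outside an event of the required probability.

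Multiply the $\xi_j$, $j\in\mathcal J$, by independent random signs. This does not change the law of $\xi$. Given $\xi$, the resulting norm is a convex function of the signs, with Lipschitz constant at most $(32\ell\|B\|)^{1/2}$ and second moment at least $\Sigma$. Lemma \ref{conc}(c) completes the proof.
\end{proof}

From now on $W\in\cW(n,\ell)$ and $z\in\cD$. The next proof adapts the method of characteristics for Dyson Brownian motion \cite{HL,SW} to the sequence of principal minors.

\begin{lem}\label{local}
For all $\ep>0$ and $p\ge1$, $\|\Lambda\|_p\lesssim\rho^{-\ep}\beta$.
\end{lem}

\begin{proof}
Fix $\ep\le1/4$, and let $\delta=\ep/5$. We first show that, for every $p$,
\begin{equation}\label{tail}
P(|\Lambda|>y\beta)\lesssim(\rho^{6\ep}y)^{-p},\qquad0<y\le\delta M .
\end{equation}
This is trivial for bounded $M$, so assume that $M$ is large.

\emph{The recursion.} Let $a=-1/s$, and let $W_{[k]}$ be the upper left $k\times k$ corner of $W$. For $0\le k\le n$ put
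\[
z_k=a+\frac k{na},\qquad\tau_k=|a|^2-\frac kn,\qquad\eta_k=\Im z_k=\rho\tau_k,\qquad Q_k=\frac{a^2}{a^2-k/n},
\]
\[
b_k(\zeta)=\zeta+\frac1n\tr(W_{[k]}-\zeta)^{-1},\qquad D_k=b_k(z_k)-a,\qquad\widetilde D_k=b_k'(z_k)-Q_k .
\]
Then $z_n=z$, $D_n=\Lambda$, $D_0=\widetilde D_0=0$ and $n\eta_k\ge M$. Let $k_*$ be the first $k$ with $|D_k|>\delta\rho$ or $|\widetilde D_k|>\delta/\tau_k$, and let $k_*=n$ if there is none.

Take $1\le k\le k_*$, and write $b=b_{k-1}$. Let $Z(\zeta)$ be the form of Lemma \ref{quad} built from the last column of $W_{[k]}$ and $R=(W_{[k-1]}-\zeta)^{-1}$. Differentiating Schur's determinant formula gives
\[
b_k=b-\frac{b'}{nb}-\frac{\phi_k'}n,\qquad\phi_k=\log(b+Z)-\log b .
\]
Both $b$ and $b+Z$ lie in the upper half-plane, so $|\Im\phi_k|\le\pi$. We have $|b^{(j)}(\zeta)|\le j!\,\Im b(\zeta)/(\Im\zeta)^j$ for $j\ge1$. By Harnack's inequality, on a disc of radius $c\eta_k$ around $z_k$, which contains $z_{k-1}$,
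\[
\Im b\lesssim\rho,\qquad b^{(j)}\lesssim\rho/\eta_k^j,\qquad|b|\ge1/2 .
\]
On this disc, $|\Im(\phi_k-Z/b)|+(\Im\phi_k)^2\lesssim\min(|Z|,|Z|^2)$. By Lemma \ref{quad}(i), the conditional mean and second moment of $\Im\phi_k$ given $W_{[k-1]}$ are $O(\ell/\tau_k)$. For $j=1,2$, the Schwarz formula writes $\eta_k^j\phi_k^{(j)}(z_k)$ as a circular average of $\Im\phi_k$ with a bounded weight. So this variable is bounded, and its conditional mean and second moment are also $O(\ell/\tau_k)$.

Taylor expansion at $z_{k-1}$, with $D=D_{k-1}$, $\widetilde D=\widetilde D_{k-1}$ and $Q=Q_{k-1}$, gives
\begin{align}
D_k-D&=\frac{(Q+\widetilde D)D}{na(a+D)}-\frac{\phi_k'(z_k)}n+O\Big(\frac\rho{n^2\eta_k^2}\Big),\label{rec1}\\
\widetilde D_k-\widetilde D&=\frac{(2Q+\widetilde D)\widetilde D}{na^2}-\frac{\phi_k''(z_k)}n+O\Big(\frac{\rho|D|}{n\eta_k^2}+\frac\rho{n^2\eta_k^3}\Big).\label{rec2}
\end{align}

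\emph{The noise.} Let $N_k^{(j)}=n^{-1}\sum_{i\le\min(k,k_*)}\phi_i^{(j)}(z_i)$. For $r>0$ we have $\sum_{i\le k}(n\tau_i)^{-1}\eta_i^{-r}\lesssim\eta_k^{-r}$. So, up to time $k$, the drift, the increments and the square root of the predictable variation of $N^{(j)}$ are all $O(\ell/\eta_k^j)$. Lemma \ref{burk}(b) gives $\|\max_{i\le k}|N_i^{(j)}|\|_p\lesssim\ell/\eta_k^j$. Put
\[
\chi_k=(\tau_k/\tau_n)^{\ep/2},\qquad\Xi=1+\max_{j=1,2}\,\max_k\frac{\eta_k^j|N_k^{(j)}|}{\ell\chi_k}.
\]
Summing over dyadic ranges of $\tau_k$ shows that $\|\Xi\|_p\lesssim1$.

\emph{Stability.} Let $\gamma_k=n^{-1}(|a^2-k/n|^{-1}+\ep/\tau_k)$. The first terms on the right of \eqref{rec1} and \eqref{rec2} are bounded by $\gamma_{k-1}|D|$ and $2\gamma_{k-1}|\widetilde D|$. We always have $n\tau_k\gamma_k\le1+\ep$. Since $|a^2-1|\asymp\rho$, we have $n\tau_k\gamma_k\le1-\ep$ when $\tau_k\le c\rho$. Therefore
\[
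\exp\sum_{j\le i<k}\gamma_i\lesssim\rho^{-2\ep}(\tau_j/\tau_k)^{1-\ep}.
\]
The other terms of \eqref{rec1} sum to $O(\Xi\ell\chi_k/\eta_k)$ up to time $k$. The discrete Gronwall inequality gives, for $k\le k_*$,
\[
D_k\lesssim\rho^{-2\ep}\frac{\Xi\ell\chi_k}{\eta_k}\Big(1+\sum_{j<k}\frac1{n\tau_j}\Big(\frac{\tau_k}{\tau_j}\Big)^{\ep/2}\Big)\lesssim\rho^{-2\ep}\frac{\Xi\ell\chi_k}{\eta_k}.
\]
The other terms of \eqref{rec2} then sum to $O(\rho^{-2\ep}\Xi\ell\chi_k/\eta_k^2)$, and in the same way $\widetilde D_k\lesssim\rho^{-6\ep}\Xi\ell\chi_k/\eta_k^2$. As $\chi_k/\eta_k\le1/v$,
\[
|D_k|/\rho+\tau_k|\widetilde D_k|\le C_1\rho^{-6\ep}\Xi/M,\qquad k\le k_* .
\]
If $C_1\rho^{-6\ep}\Xi\le y\le\delta M$, then $k_*=n$ and $|\Lambda|\le y\beta$. This proves \eqref{tail}.

\emph{Larger deviations.} For $y>\delta M$, choose $v'\in(v,2]$ with $\delta v'\Im s(z')=y\ell$, where $z'=u+iv'$. If there is no such $v'$, then $y\ell\ge c$ and $|\Lambda|\le2/v\lesssim y\beta$. Otherwise, \eqref{tail} at $z'$ and \eqref{sc} give $|\Lambda(z')|\le y\ell/v'$ outside probability $O((\rho^{6\ep}y)^{-p})$. Since $\eta\Im s_n(u+i\eta)$ increases with $\eta$, in that case
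\[
|s_n(z)-s_n(z')|\le\int_v^{v'}\Im s_n(u+i\eta)\frac{d\eta}\eta\le\frac{v'\Im s_n(z')}v\lesssim y\beta .
\]
The same holds for $s$. Thus $P(|\Lambda|>Cy\beta)\lesssim(\rho^{6\ep}y)^{-p}$ for all $y>0$, and the lemma follows.
\end{proof}

\begin{lem}\label{gamma}
There is an absolute constant $C_0\geq2$ such that, for $1\le|I|\le3$, $y\ge1$ and all $\ep,p>0$,
\[
P(\rho\Gamma_I>C_0y)+P(|\Lambda|>y\rho)\lesssim(\rho^\ep yM)^{-p}.
\]
In particular, $\Gamma_I\prec1/\rho$ and $\Lambda_I\prec\rho$.
\end{lem}

\begin{proof}
The bound for $\Lambda$ follows from Lemma \ref{local}. For $\Gamma_I$, take first $y=1$. We may assume that $M$ is large. Outside an event of the permitted probability, $n^{-1}\tr B\ge3\rho/4$, where $B=\Im R^I$.

The matrix $K_I-v$ is the Gram matrix of the columns of $B^{1/2}W_{I^cI}$. The squared distance of a column $B^{1/2}w$ from the span of the others is $w^*B'w$, where $B'$ is independent of $w$. Here $\|B'\|\le1/v$ and $n^{-1}\tr B'\ge3\rho/4-2/(nv)\ge\rho/2$. By Lemma \ref{small}, all these squared distances exceed $\rho/64$ outside probability $Ce^{-cM}$. Their reciprocals are the diagonal entries of the inverse Gram matrix. Hence $\Gamma_I\lesssim1/\rho$.

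For $y>1$ we use monotonicity in $v$, as in \cite{CMS}. The spectral theorem gives $\Gamma_I(u+iv)\le y\Gamma_I(u+iyv)$. If $yv\le2$, apply the case already proved at $u+iyv$, together with \eqref{sc}. If $yv>2$, use $\Gamma_I\le1+1/v$.

The last assertion follows by integrating the tails over $y\ge\rho^{-2\ep}$, because $\rho^\ep/M\le\beta^\ep$ for $\ep\le1$.
\end{proof}

\begin{lem}\label{diag}
We have $n^{-1}\sum_j|R^I_{jj}|^2\prec1$ for $|I|\le2$, and
\[
\E_k(1+|Z_k|)\I(\cB_k)+\rho r_k\prec\ell+\beta^2\rho^2,\qquad\E|G_{kk}-s|\prec\rho,\qquad\E|G_{kk}-s|^2\prec\beta .
\]
If all $|w_{ij}|\le1/16$, then also $\|r_k\|_2\prec\beta^2\rho+\ell\rho^{-1/2}$.
\end{lem}

\begin{proof}
The number $\Im(-1/R^I_{jj})$ is a diagonal entry of $K_{I\cup\{j\}}$. So $|R^I_{jj}|\le\Gamma_{I\cup\{j\}}$ and $|R^I_{jj}|^2\le\Gamma_{I\cup\{j\}}\Im R^I_{jj}$. By Lemma \ref{gamma}, $|R^I_{jj}|^2$ is at most $C\rho^{-1-\ep}\Im R^I_{jj}$ plus a negligible variable. Averaging over $j$ gives the first claim.

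Thus Lemma \ref{quad} applies to $R^k$ with $\psi^2\prec\beta\rho$ and $\alpha\prec\ell$. By Lemma \ref{local}, $\I(|\Lambda_k|>1/4)$ is negligible. Lemma \ref{quad}(ii) and $G_{kk}\prec1/\rho$ give the second claim.

Next,
\[
G_{kk}-s\lesssim\min(1,|\Lambda_k|+|Z_k|)+\Gamma_k\I(\cB_k).
\]
The first term has second moment $\prec\beta\rho$. The second has $j$th moment $\prec\rho^{-j}(\ell+\beta^2\rho^2)\lesssim\beta\rho^{2-j}$. This proves the bounds for $G_{kk}-s$.

The same argument, with $R^k$ and $R^{\{j,k\}}$ in place of $G$ and $R^k$, gives $\E|R^k_{jj}-s|^2\prec\beta$. So $A=n^{-1}\sum_j|R^k_{jj}-s|^2$ satisfies $A\prec1$ and $\E A\prec\rho$, and hence $\|A\|_2\prec\rho^{1/2}$. For bounded entries, Lemma \ref{quad}(iv) now gives $\|\E_k\I(\cB_k)\|_2\prec\beta^2\rho^2+\ell\rho^{1/2}$. The last claim follows.
\end{proof}

The next lemma removes the factor $\rho^{-\ep}$ from Lemma \ref{local}, at the cost of a power of $M$. It is a second moment form of fluctuation averaging; compare \cite{EYY,GT}.

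\begin{lem}\label{FA}
If all $|w_{ij}|\le1/16$, then $\|\Lambda\|_2\lesssim\beta^{3/4}\rho^{1/4}$.
\end{lem}

\begin{proof}
Let $\mathcal P=1+zs_n+s_n^2=\Lambda(\Lambda+z+2s)$. The second factor has imaginary part at least $\rho$, and $z+2s\lesssim\rho$. Hence
\begin{equation}\label{stab}
|\Lambda|(\rho+|\Lambda|)\lesssim|\mathcal P| .
\end{equation}
We have $\mathcal P=n^{-1}\sum_kp_k$, where $p_k=1+(z+s_n)G_{kk}=(\delta_k-Z_k)G_{kk}$. Let $\mathcal P_k$ be $\mathcal P$ with $\Lambda_k$ in place of $\Lambda$, and let $\rho_k=\rho+|\Lambda_k|\asymp\rho+|\Lambda|$. Then $\mathcal P-\mathcal P_k\lesssim\rho_k|\delta_k|$.

Off $\cB_k$ we have $|G_{kk}|\le2$, $\delta_k\lesssim\beta(\rho_k+|Z_k|)$ and
\[
p_k=\delta_kG_{kk}+\frac{Z_k}{z+s+\Lambda_k}+O(|Z_k|^2).
\]
Lemma \ref{quad}(i) gives $\E_k\min(|Z_k|,|Z_k|^2)\lesssim\beta\rho_k$. By the last claim of Lemma \ref{diag}, $r_k'=\E_k|p_k|\I(\cB_k)\lesssim(1+|\Lambda_k|)r_k$ satisfies $\|r_k'\|_2\prec\beta\rho^{3/2}$, so $\|r_k'\|_2\lesssim\beta\rho$. Since $\E_kZ_k=0$,
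\[
\E_kp_k\lesssim\beta\rho_k+r_k',\qquad\E_k|p_k\delta_k|\lesssim(\beta\rho_k)^{3/2}+\beta r_k' .
\]
Put $m=\|\rho+|\Lambda|\|_4\ge\beta$. Then
\[
\|\mathcal P\|_2^2\le\frac1n\sum_k\Big(\|\E_kp_k\|_2\|\mathcal P_k\|_2+\E|p_k||\mathcal P-\mathcal P_k|\Big)\lesssim\beta m\|\mathcal P\|_2+\beta^{3/2}m^{5/2},
\]
so $\|\mathcal P\|_2\lesssim\beta^{3/4}m^{5/4}$. By \eqref{stab}, $m^2\lesssim\rho^2+\|\mathcal P\|_2$, which forces $m\lesssim\rho$. A second use of \eqref{stab} gives the result.
\end{proof}

\begin{lem}\label{var}
If $v\le1$, then $\operatorname{Var}s_n^H\lesssim\ell v^{-6}$.
\end{lem}

\begin{proof}
Let $x'$ be $x$ without its $k$th coordinate, and let $Y_k=s_n^H-x'^*R^kx'-s|x_k|^2$. The martingale decomposition by rows gives $\operatorname{Var}s_n^H\le\sum_k\E|Y_k|^2$. We have $|Y_k|\le3/v$ and
\[
s_n^H-x'^*R^kx'=G_{kk}(\bar x_k-x'^*R^kw_k)(x_k-w_k^*R^kx').
\]
With $\zeta=|x'^*R^kw_k|+|w_k^*R^kx'|$, it follows that
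\[
Y_k\lesssim|x_k|^2|G_{kk}-s|+v^{-1}|x_k|\zeta+v^{-1}\min(1,\zeta^2).
\]
Here $\E|G_{kk}-s|^2\lesssim\ell v^{-2}$ by Lemma \ref{diag}, and $\E\zeta^2\lesssim1/(nv^2)$. By \eqref{hat} and Lemma \ref{burk}(a), $\E\min(1,\zeta^4)\lesssim\ell/(nv^4)$. Summing over $k$ gives the claim.
\end{proof}

\section{Appendix II}\label{app2}

\begin{lem}[Burkholder \cite{Bu}]\label{burk}
Let $(\xi_k)$ be complex martingale differences for a filtration $(\mathcal F_k)$, and let $p\ge2$. Then
\begin{itemize}
\item[(a)] $\|\sum_k\xi_k\|_p^2\le C_p\sum_k\|\xi_k\|_p^2$;
\item[(b)] $\|\max_j|\sum_{k\le j}\xi_k|\|_p\le C_p\big\|\big(\sum_k\E(|\xi_k|^2\mid\mathcal F_{k-1})\big)^{1/2}\big\|_p+C_p\|\max_k|\xi_k|\|_p$.
\end{itemize}
\end{lem}

\begin{lem}[Bennett, Chernoff, Talagrand; see \cite{BLM}]\label{conc}
Let $\xi_j$ be independent real variables with sum $S$.
\begin{itemize}
\item[(a)] If $\E\xi_j=0$, $|\xi_j|\le b$ and $\E S^2\le V$, then $P(|S|>t)\le2(eV/(bt))^{t/b}$.
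\item[(b)] If $0\le\xi_j\le b$, then $P(S\le\E S/2)\le\exp(-\E S/(8b))$.
\item[(c)] If the $\xi_j$ are random signs and $f$ is convex and $L$-Lipschitz, then $f(\xi)$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2)}$. In particular, for $f\ge0$, $P(f\le\|f\|_2/2)\le C\exp(-c\|f\|_2^2/L^2)$.
\end{itemize}
\end{lem}

\begin{lem}[Theorem A.43 in \cite{BS}]\label{rank}
For $n\times n$ Hermitian matrices $A$ and $B$, $\|F^A-F^B\|\le n^{-1}\operatorname{rank}(A-B)$.
\end{lem}

\section{Truncation Part}\label{trunc}

Truncation is used only for the ESD. Given $W\in\cW(n,\ell)$, we construct $\widetilde W\in\cW(n,C\ell)$ with entries bounded by $c_0=1/16$ and $\|\E F^W-\E F^{\widetilde W}\|\lesssim\ell$.

Let $w$ be an entry on or above the diagonal. Put $b=\ell$ for a diagonal entry and $b=\ell/(c_0^2n)$ otherwise. Then $\E|w|^2\I(|w|>c_0)\le b$. Let $\mathcal A$ be the union of $\{|w|>c_0\}$ and an independent event of probability $4b/c_0^2$. Since $\ell$ is small,
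\[
P(\mathcal A)\le5b/c_0^2,\qquad\E(|w|^2\mid\mathcal A)\le c_0^2/4+\E|w|^2\le c_0^2/2 .
\]
Regard $w$ as a vector in $\mathbb R^2$. Let $m$ be its conditional mean given $\mathcal A$. Let $\theta_1,\theta_2$ and $f_1,f_2$ be the eigenvalues and orthonormal eigenvectors of its conditional covariance matrix. Set $\tilde w=w$ off $\mathcal A$, and
\[
\tilde w=m\pm\sqrt{\theta_1}f_1\pm\sqrt{\theta_2}f_2\quad\text{on }\mathcal A,
\]
with independent random signs. Then $\tilde w$ has the same first and second moments as $w$, and it is real if $w$ is. On $\mathcal A$ we have $|\tilde w|^2\le2(|m|^2+\theta_1+\theta_2)\le c_0^2$, so $|\tilde w|\le c_0$ always. Off the diagonal, $\E|\tilde w|^4\le\ell/n+P(\mathcal A)\lesssim\ell/n$.

Doing this independently for all entries on or above the diagonal gives $\widetilde W\in\cW(n,C\ell)$. The expected number of changed entries is $O(n\ell)$, so Lemma \ref{rank} gives $\E\|F^W-F^{\widetilde W}\|\lesssim\ell$.

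\end{document}
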